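\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Internalizing Parities through Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{Tsi+26}: a one-layer transformer with linear attention learns a hidden parity from chain-of-thought (CoT) data and, once the CoT has been withdrawn token by token, computes it in one forward pass. The original argument analyzes a population trajectory and then shows, using spectral bounds, that the empirical trajectory follows it. We replace both parts by one inequality: every step of the actual algorithm shrinks the largest absolute subset sum of the weight error. For the same model and algorithm, this also lowers the sufficient batch size from $O(d^3\log(d/\delta))$ to $O(d^2\log(d/\delta))$, where $d$ is the input length and $\delta$ the failure probability.
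\end{abstract}

\section{Introduction}\label{sec:intro}

A child who is learning to add a column of numbers writes down every running total. With practice, the first total can be kept in the head, then the first two, and in the end only the answer reaches the page. Each of these changes is easy, because it asks for just one more addition than the child can already do mentally.

\citet{DCS24} train language models in much the same way, by deleting chain-of-thought (CoT) tokens from the data a little at a time. Recently, \citet[Theorem~2]{Tsi+26} proved that such a curriculum succeeds for a simplified transformer that learns a hidden parity, a task which is hard for statistical query algorithms when only the final label is given~\citep{Kea98}. Their analysis rests on the fact that the training loss coincides with a least-squares loss as long as the pre-activations are within distance one of their targets. The difficulty is that each phase of training starts on the very boundary of this region, and one has to show that gradient descent enters it and never leaves. Contraction of the Euclidean error does not suffice, since a weight error of Euclidean length one can move a pre-activation by $\sqrt d$.

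\citet{Tsi+26} overcome this with an auxiliary population trajectory. They factor out a repeated feature, bound the spectrum of the second-moment matrix on a subspace, and prove sign and mass invariants for the population iterates. They then bound the drift of the empirical iterates from the population ones, and compare it with the population margin at early and at late times. This is the only proof we are aware of. We ask:
\begin{center}
\emph{Is there one measure of error that controls both the pre-activations and the weights,\\ and that decreases at every step of the actual algorithm?}
\end{center}

\paragraph{Our contribution.} We show that the \textit{subset-sum norm} $\|v\|=\max_J|\sum_{j\in J}v_j|$ is such a measure. \Cref{sec:prelim} recalls the notion of internalization, \Cref{sec:parity} describes the setting and states the theorem, and Appendix~\ref{sec:analysis} contains the whole proof.
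\begin{itemize}
    \item We prove that each gradient step multiplies the subset-sum norm of the weight error by at most $1-\eta/8$, where $\eta$ is the step size (\Cref{lem:row}). As the tokens are bits, this keeps training in the least-squares region and gives convergence at the same time. No population trajectory, eigenvalue bound or comparison of trajectories is needed. The only outside tool is Hoeffding's inequality.
    \item We recover the theorem of \citet{Tsi+26} in full, with explicit constants and with a batch size that is smaller by a factor of order $d$ (\Cref{thm:main} and \Cref{rem:original}).
\end{itemize}
The reduction to least squares on individual rows is due to \citet{Tsi+26}, and we prove it again for completeness. The contraction step adapts the classical total-variation argument for Markov chains~\citep{Dob56}. Appendix~\ref{sec:related} gives detailed attributions.

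\section{Internalization of Chain-of-Thought}\label{sec:prelim}

We need only the autoregressive case of the definition of \citet[Definition~1 and Example~1]{Tsi+26}. Let $\{h_\theta\}$ be a family of next-token generators and $\mathcal X$ a set of prompts. Starting from $x\in\mathcal X$, call $h_\theta$ a total of $k$ times, appending each output to the sequence, and write $h_\theta^{\mathrm{e2e}-k}(x)$ for the last token produced.

\begin{definition}[Internalization]\label{def:int}
For $\theta'\neq\theta$, the generator $h_{\theta'}$ \textbf{internalizes} $h_\theta^{\mathrm{e2e}-k}$ if, on every $x\in\mathcal X$, one call to $h_{\theta'}$ returns $h_\theta^{\mathrm{e2e}-k}(x)$ and takes strictly less time than the $k$ calls to $h_\theta$.
\end{definition}

As in that work, a call has a positive cost that depends only on the length of its input. The condition on time is therefore automatic for $k\geq2$.

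\section{Provable Internalization of Parities with Linear Attention}\label{sec:parity}

The task, model and algorithm in this section are exactly those of \citet{Tsi+26}. Fix $1\leq k\leq d$ and distinct hidden indices $i_1,\ldots,i_k\in[d]$. The input $x$ is uniform on $\mathcal X=\{0,1\}^d$, and the goal is to compute $x_{i_1}\oplus\cdots\oplus x_{i_k}$.

\paragraph{CoT and Curriculum.} The CoT lists the running parities $z_l=x_{i_1}\oplus\cdots\oplus x_{i_l}$ for $l\in[k]$. Training has $k$ phases, and Phase~$t$ uses the sequences
\[
a^{[t]}(x)=(x_1,\ldots,x_d,z_t,\ldots,z_k).
\]

\paragraph{Architecture.} Let $D=d+k\leq2d$. Each token consists of a scalar content and a one-hot position. There is one causal linear-attention head, with identity value matrix, whose score between positions $N$ and $j$ is a trainable number $W_{Nj}$. A fixed activation $\sigma$ is applied to the content coordinate of its output. On a sequence $a$, the model with parameter $W\in\R^{D\times D}$ thus outputs
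\begin{equation}\label{eq:model}
f_W(a)_N=\sigma\Big(\sum_{j\leq N}W_{Nj}a_j\Big)
\end{equation}
at position $N$, and the output at the last position is the next token. Here $\sigma(u)$ is the distance from $u$ to the nearest even integer, that is, the piecewise-linear interpolation of parity. In gradient computations, $\sigma'$ always denotes the left derivative.

\paragraph{Training Algorithm.} The initial matrix $W^{(0)}$ has entries $W^{(0)}_{jj}=-1$ for $d<j<D$ and zeros elsewhere. Phase~$t$ draws a fresh batch $x^{(1)},\ldots,x^{(B)}$ of independent uniform inputs and forms the loss
\begin{align*}
\widehat L_1(W)&=\frac1{2B}\sum_{b=1}^B\sum_{l=1}^k\Big(f_W\big(a^{[1]}(x^{(b)})\big)_{d+l-1}-z_l(x^{(b)})\Big)^2 &&\text{if } t=1,\\
\widehat L_t(W)&=\frac1{2B}\sum_{b=1}^B\Big(f_W\big(a^{[t]}(x^{(b)})\big)_{d}-z_t(x^{(b)})\Big)^2 &&\text{if } t\geq2.
\end{align*}
Starting from $W^{(t-1)}$, it makes $T$ updates $W\gets W-\eta\nabla\widehat L_t(W)$. Rounding every entry of the result to the nearest integer gives $W^{(t)}$.

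\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, and run the algorithm with
\[
0<\eta\leq\frac1{2d},\qquad T\geq\frac6\eta,\qquad B\geq512\,d^2\log\frac{8kd^2}{\delta}.
\]
With probability at least $1-\delta$, both of the following hold for all $x\in\{0,1\}^d$.
\begin{itemize}
    \item The model $W^{(1)}$ generates the entire CoT: the recursively defined tokens
    \[
    \widehat z_l(x):=f_{W^{(1)}}\big(x,\widehat z_1(x),\ldots,\widehat z_{l-1}(x)\big)_{d+l-1}
    \]
    satisfy $\widehat z_l(x)=x_{i_1}\oplus\cdots\oplus x_{i_l}$ for every $l\in[k]$.
    \item The model $W^{(k)}$ gives the same final answer in one forward pass:
    \[
    f_{W^{(k)}}(x)_d=f_{W^{(1)}}^{\mathrm{e2e}-k}(x)=x_{i_1}\oplus\cdots\oplus x_{i_k}.
    \]
    It internalizes $f_{W^{(1)}}^{\mathrm{e2e}-k}$ in the sense of \Cref{def:int}.\footnote{For $k=1$ there is no intermediate token and the two models are the same. In that case, here as in the original theorem, internalization can only mean that the outputs agree.}
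\end{itemize}
\end{theorem}

Training takes $O(kTBd)$ arithmetic operations, which is polynomial in $d$ and $\log(1/\delta)$ for the smallest admissible $T$ and $B$. We prove \Cref{thm:main} in Appendix~\ref{sec:analysis}.

\begin{remark}\label{rem:original}
\citet[Theorem~2]{Tsi+26} state these conclusions for $\eta=c/d$, $T=\lceil Cd\rceil$ and $B\geq Cd^3\log(kT/\delta)$, with some universal $c,C>0$. Their statement follows on taking $c=1/2$ and $C=1024$. Indeed, then $\eta T\geq6$ and $8kd^2/\delta\leq(kT/\delta)^2$, so already $B\geq Cd^2\log(kT/\delta)$ meets our condition on $B$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The subset-sum norm of a weight error is the largest change it can cause in a pre-activation on a Boolean input. Working with it from the start avoids any conversion from Euclidean bounds, and this is also where the factor of $d$ is saved: we need the empirical second moments to entrywise accuracy of order $d^{-1}$, whereas the original proof asks for order $d^{-3/2}$. Nothing else about the data is used. In particular, the proof is unchanged if one batch serves all $k$ phases, in which case $O(d^2\log(d/\delta))$ examples suffice in total.

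We do not know whether this batch size is necessary. Like the original proof, ours also relies on rounding, which makes every phase start with an error of exactly one basis vector. We have not analyzed the algorithm without it.

\appendix

\section{Related Work}\label{sec:related}

\paragraph{Learning and internalizing parities.}
Intermediate supervision was shown to make parities learnable by \citet{WLS23} for recurrent networks and by \citet{KiSu25} for transformers. \citet{Hua+26} prove internalization for a softmax transformer with $\log_2k$ layers, a tree-shaped CoT and one gradient step per stage. Their model and algorithm differ from the ones studied here, and their result does not imply \Cref{thm:main}.

From \citet[Appendix~D.3]{Tsi+26} we take the decoupling of rows, the least-squares form of the gradient (our \eqref{eq:identity} is a form of their Lemma~3), the use of pairwise independence with Hoeffding's inequality, the observation that repeated features get equal updates, and the closing inductions over phases and tokens. What is new is the contraction \eqref{eq:contraction}. It replaces the spectral part of their Lemma~4 and all of their Lemmas~5 and~6.

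\paragraph{Contraction in total variation.}
If we append to $v$ a coordinate that makes its sum zero, then the subset-sum norm of $v$ is half the $\ell_1$ norm of the resulting vector, that is, its total variation. Bounding total variation after a linear step by summing over the coordinates of one sign is a standard device, associated with the ergodicity coefficient of \citet{Dob56}; see \citet{DeP+22} for a modern account of such coefficients. We borrow the device, but use no theorem from that literature.

\section{Analysis}\label{sec:analysis}

Write $a=a^{[1]}=(x_1,\ldots,x_d,z_1,\ldots,z_k)$. One token appears twice in this sequence, since $z_1=x_{i_1}$. Accordingly, for positions $h,j\in[D]$ we write $h\sim j$ if $h=j$ or $\{h,j\}=\{i_1,d+1\}$.

\paragraph{Pair frequencies in a batch.}
Given a batch, let
\[
G_{hj}=\frac1B\sum_{b=1}^B a_h(x^{(b)})\,a_j(x^{(b)})\in[0,1].
\]
We call the batch \emph{balanced} if $G_{hj}$ is within $\frac1{32d}$ of $\frac12$ whenever $h\sim j$, and within $\frac1{32d}$ of $\frac14$ otherwise.

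\begin{lemma}[Balanced batches]\label{lem:balanced}
If $B\geq512\,d^2\log(8kd^2/\delta)$, then all $k$ batches are balanced with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Each $a_j$ is the parity of a nonempty set of input bits, and $a_h$ and $a_j$ use the same set exactly when $h\sim j$. The parities of two distinct nonempty sets are independent fair bits, so $\mathbb E\,G_{hj}$ is $\frac12$ if $h\sim j$ and $\frac14$ otherwise. By the inequality of \citet{Hoe63}, an average of $B$ independent $[0,1]$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2B\varepsilon^2}$. Take $\varepsilon=\frac1{32d}$. A union bound over $k$ batches and at most $4d^2$ pairs bounds the failure probability by $8kd^2e^{-B/(512d^2)}\leq\delta$.
\end{proof}

\paragraph{Contraction in one row.}
For $v\in\R^N$, let $v^+$ and $v^-$ be its positive and negative parts, and put
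\[
\|v\|:=\max_{J\subseteq[N]}\Big|\sum_{j\in J}v_j\Big|=\max\Big\{\sum_jv_j^+,\ \sum_jv_j^-\Big\}.
\]
We use two elementary facts. First, for $\lambda\geq0$ and $J\subseteq[N]$,
\begin{equation}\label{eq:weights}
\Big|\sum_{j\in J}\lambda_jv_j\Big|\leq\lambda\|v\|\qquad\text{whenever all }\lambda_j\in[0,\lambda],
\end{equation}
because the sum lies between $-\lambda\sum_jv_j^-$ and $\lambda\sum_jv_j^+$. Second,
\begin{equation}\label{eq:identity}
\big(\sigma(m+\rho)-\sigma(m)\big)\,\sigma'(m+\rho)=\rho\qquad\text{for }m\in\Z\text{ and }\rho\in(-1,1],
\end{equation}
because $\sigma(m+\rho)-\sigma(m)=(-1)^m|\rho|$ on $[-1,1]$, and the left derivative of $|\rho|$ is $-1$ on $(-1,0]$ and $1$ on $(0,1]$.

\begin{lemma}[One-row contraction]\label{lem:row}
Let $N\leq D$, $q=(a_1,\ldots,a_N)$ and $w^\star\in\Z^N$. Let $r\in[N]$ be such that no other $j\in[N]$ has $j\sim r$. On a balanced batch, run gradient descent with step size $0<\eta\leq\frac1{2d}$ on
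\[
\ell(w)=\frac1{2B}\sum_{b=1}^B\Big(\sigma\big(\langle w,q(x^{(b)})\rangle\big)-\sigma\big(\langle w^\star,q(x^{(b)})\rangle\big)\Big)^2,
\]
starting from $w_0=w^\star+e_r$. Then $\|w_s-w^\star\|\leq(1-\eta/8)^s$ for all $s\geq0$. In particular, $w_T$ rounds to $w^\star$ if $\eta T\geq6$.
\end{lemma}

\begin{proof}
All positions below range over $[N]$, and $G$ denotes the $N\times N$ matrix $(G_{hj})$. We show by induction on $s$ that the error $v=w_s-w^\star$ satisfies
\[
\|v\|\leq(1-\eta/8)^s\qquad\text{and}\qquad v_h=v_j\ \text{ whenever }h\sim j.
\]
Both hold at $s=0$, where $v=e_r$. Assume them at step $s$, and let $v'=w_{s+1}-w^\star$.

\emph{The step is linear.} On every input, $\rho=\langle v,q\rangle$ lies in $(-1,1]$. Indeed, if $s=0$ then $\rho=a_r$ is a bit, and if $s\geq1$ then $|\rho|\leq\|v\|<1$, since $\rho$ is a subset sum of $v$. By \eqref{eq:identity} with $m=\langle w^\star,q\rangle$, the gradient $\nabla\ell(w_s)$ is the batch average of $\langle v,q\rangle q$. Hence
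\[
v'=v-\eta Gv.
\]
When $h\sim j$, rows $h$ and $j$ of $G$ are equal, so $v'_h=v'_j$.

\emph{The step contracts.} We may assume $v'\neq0$. The maximum defining $\|v'\|$ is attained at $J=\{j:v'_j>0\}$ or at $J=\{j:v'_j<0\}$; fix such a $J$. Consider the column sums $g_j=\sum_{h\in J}G_{hj}$. If $j\in J$, this sum includes the diagonal entry $G_{jj}$. If $j\notin J$, then every $h\in J$ has $v'_h\neq v'_j$, and so $h\not\sim j$. As the batch is balanced and $\frac{|J|}{32d}\leq\frac1{16}$, we get
\[
g_j\geq\frac{|J|}4+\frac14-\frac1{16}\quad\text{for }j\in J,
\qquad\qquad
g_j\leq\frac{|J|}4+\frac1{16}\quad\text{for }j\notin J.
\]
Moreover, $0\leq\eta g_j\leq2d\eta\leq1$ for all $j$. Both sums in the first line below therefore have nonnegative coefficients, and applying \eqref{eq:weights} to each gives
\begin{equation}\label{eq:contraction}
\begin{aligned}
\|v'\|=\Big|\sum_{h\in J}v'_h\Big|
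&=\Big|\sum_{j\in J}(1-\eta g_j)\,v_j-\sum_{j\notin J}\eta g_j\,v_j\Big|\\
&\leq\Big(1-\frac{\eta|J|}4-\frac{3\eta}{16}\Big)\|v\|+\Big(\frac{\eta|J|}4+\frac{\eta}{16}\Big)\|v\|
=\Big(1-\frac\eta8\Big)\|v\|.
\end{aligned}
\end{equation}
This closes the induction. If $\eta T\geq6$, every coordinate of $w_T-w^\star$ has absolute value at most $\|w_T-w^\star\|\leq e^{-3/4}<\frac12$, so $w_T$ rounds to $w^\star$.
\end{proof}

\paragraph{Proof of the main theorem.}
\begin{proof}[Proof of \Cref{thm:main}]
By \Cref{lem:balanced}, we may assume that all batches are balanced. By \eqref{eq:model}, the output at position $N$ depends only on the first $N$ entries of row $N$ of $W$, which we simply call row $N$. Each supervised row thus runs gradient descent on its own term of the loss, and \Cref{lem:row} can be applied to it separately.

\emph{Row $d$.} In every phase this row sees $q=x$, which has no repeated token. We claim that after Phase~$t$ it equals $u_t:=-(e_{i_1}+\cdots+e_{i_t})$. It is initialized at $u_0=0$. Inductively, it starts Phase~$t$ at $u_{t-1}=u_t+e_{i_t}$, and its target in that phase is $z_t=\sigma(\langle u_t,x\rangle)$. So \Cref{lem:row}, with $N=d$, $w^\star=u_t$ and $r=i_t$, proves the claim. Consequently,
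\begin{equation}\label{eq:direct}
f_{W^{(t)}}(x)_d=z_t(x)\qquad\text{for all }t\in[k]\text{ and }x\in\{0,1\}^d.
\end{equation}

\emph{The other rows in Phase 1.} Let $2\leq l\leq k$ and $N=d+l-1$, so that $a_N=z_{l-1}$. Put $w^\star=-e_N-e_{i_l}$. Row $N$ starts at $-e_N=w^\star+e_{i_l}$, and its target is $z_l=\sigma(-z_{l-1}-x_{i_l})=\sigma(\langle w^\star,q\rangle)$. Since $i_l\notin\{i_1,d+1\}$, \Cref{lem:row} applies with $r=i_l$, and row $N$ of $W^{(1)}$ is $w^\star$. Together with \eqref{eq:direct} for $t=1$, this gives
\[
f_{W^{(1)}}\big(x,z_1(x),\ldots,z_{l-1}(x)\big)_{d+l-1}=z_l(x)\qquad\text{for all }l\in[k]\text{ and }x\in\{0,1\}^d.
\]

Induction on $l$ now yields $\widehat z_l=z_l$, which is the first assertion. In particular $f_{W^{(1)}}^{\mathrm{e2e}-k}(x)=z_k(x)$, and this equals $f_{W^{(k)}}(x)_d$ by \eqref{eq:direct}. For $k\geq2$, the two matrices differ in row $d$ and one call is faster than $k$ calls, so \Cref{def:int} is satisfied.
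\end{proof}

\end{document}
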